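\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\tfrac12}

\begin{document}
\title{Which Argumentation Equations Can Be Solved?\\
A Dichotomy for Continuous t-Norms\\ and Strict Gradual Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gabbay and Rodrigues gave an iteration that solves the equations of an argumentation network when attacks are combined by minimum. They left other operations, such as product, open. We classify as \emph{tame} or \emph{wild} all continuous t-norms, and all continuous monotone gradual semantics that ignore attackers of value zero and respond strictly to a single attacker. Tame equations with efficiently evaluable right-hand sides can be satisfied to any fixed tolerance in polynomial time. For wild equations the task is PPAD-complete at some fixed tolerance. Moreover, for every damped iteration schema there are a network and initial values from which it never approaches a solution of the wild equations, however small the step. In contrast, for tame gradual semantics and tame Archimedean t-norms, every damped iteration reaches every tolerance on every network. Product is wild, and both negative results hold for it on networks without weights. In the Schweizer--Sklar family, which joins product to minimum, tameness begins exactly at the Hamacher product.
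\end{abstract}

\section{Orientation and Background}

\subsection{Orientation}

Once an argumentation network \cite{dung} is read as a system of equations \cite{gabbay}, three questions arise:
\begin{enumerate}
\item Does the system have a solution?
\item Can a solution be approximated efficiently?
\item Can one be reached from given initial values, by repeatedly moving each value towards what its equation prescribes?
\end{enumerate}
Brouwer's theorem settles the first. The other two depend on the operation that combines attacks.

For minimum, Gabbay and Rodrigues \cite{GR} gave an iteration schema that leads from any initial values to a solution. Minimum, however, sees only the strongest attacker. Applications such as voting call for operations under which attacks accumulate, and the conclusion of \cite{GR} singles out product for further study. The same equations underlie social abstract argumentation \cite{LM}. Later work on gradual semantics has supplied sufficient conditions for convergence, and examples on which particular iterations fail. Such examples do not tell us whether the fault lies with the iteration or with the equations.

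We settle this for two large families of equations. The first consists of those given by a continuous t-norm. The second consists of the continuous monotone gradual semantics that are \emph{strict}, in the sense defined below. We divide both families into tame and wild members. Roughly, equations are tame when their undecided values either do not interact, or can be measured on a scale in which no equation magnifies differences.

This division answers the second question. At each fixed tolerance, tame equations can be solved in polynomial time, provided their right-hand sides can be evaluated. Wild equations are PPAD-complete at some fixed tolerance. For strict semantics and Archimedean t-norms, the same division answers the third question without any complexity assumption. Either every damped iteration schema comes arbitrarily close to a solution on all networks and from all initial values, or none does.

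Section~\ref{sec:main} builds up to these statements, which are collected in Theorem~\ref{th:main}. A reader interested in particular semantics can go from the definitions to Section~\ref{sec:examples}.

\subsection{Background}

Let $U=[0,1]$. A \emph{network} $\langle S,R,w\rangle$ consists of a finite set $S$ of arguments, an attack relation $R\subseteq S\times S$, and weights $w:S\to U$. We write $Att(X)$ for the set of attackers of $X$. The network is \emph{plain} if all weights are $1$; it is then just a Dung framework. Weights enter the equations. They are distinct from the \emph{initial values} from which an iteration starts.

\begin{definition}
An \emph{equation schema} is a function $f(w;y_1,\dots,y_k)\in U$, defined for all $k\ge0$ and all arguments in $U$, such that
\begin{itemize}
\item[(F1)] $f$ is continuous, and is symmetric and non-increasing in $y_1,\dots,y_k$;
\item[(F2)] $f(w;\,)=w$ and $f(w;0,y_1,\dots,y_k)=f(w;y_1,\dots,y_k)$.
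\end{itemize}
The \emph{target} of $X$ under an assignment $V:S\to U$ is
\[F(V)(X)=f\bigl(w(X);(V(Y))_{Y\in Att(X)}\bigr).\]
We call $V$ an \emph{$\eps$-solution} if $|V(X)-F(V)(X)|\le\eps$ for all $X$, and a \emph{solution} if $V=F(V)$.
\end{definition}

A t-norm is an associative, commutative, monotone operation on $U$ with unit $1$.

\begin{definition}
A \emph{t-norm schema} has the form
\[f(w;y_1,\dots,y_k)=T(w,1-y_1,\dots,1-y_k)\]
for a continuous t-norm $T$. A schema is \emph{strict} if, for each $0<w<1$, the one-attacker function $y\mapsto f(w;y)$ is strictly decreasing.
\end{definition}

On plain networks, minimum and product give the equations $Eq_{\max}$ and $Eq_{\mathrm{inv}}$ of \cite{GR}. Strict schemas need not be smooth or associative. They include the weighted h-categoriser and max-based semantics \cite{ABDV}, and the attack-only parts of DF-QuAD \cite{dfquad}, the Euler-based semantics \cite{euler} and the quadratic energy model \cite{qe}.

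A schema is \emph{feasible} if, for each fixed $\delta>0$, its value at rational arguments can be found to within $\delta$ in polynomial time. When the number of attackers is bounded this is automatic, since a finite table suffices.

We use two standard facts about a continuous t-norm $T$ \cite{KMP}. A point $e$ is \emph{idempotent} if $T(e,e)=e$.
\begin{itemize}
\item[(N1)] The idempotents form a closed set. If $x\le e\le y$ with $e$ idempotent, then $T(x,y)=x$.
\item[(N2)] If $a<b$ are consecutive idempotents, there is a continuous strictly decreasing $\varphi:[a,b]\to[0,\infty]$ with $\varphi(b)=0$ such that, on $[a,b]^2$,
\[\varphi(T(x,y))=\min\{\varphi(a),\varphi(x)+\varphi(y)\}.\]
\end{itemize}
We call $T$ \emph{Archimedean} if it is continuous and its only idempotents are $0$ and $1$.

The formula of \cite{GR} cannot be reused as it stands, because it leaves a value that equals its target unchanged only when that value is $0$, $\hf$ or $1$. We consider the following class of iterations instead.

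\begin{definition}
A \emph{gauge} is a non-decreasing function $\gamma:(0,1]\to(0,\hf]$. A sequence of assignments $V_0,V_1,\dots$ is a \emph{$\gamma$-damped iteration with step $h\in(0,1]$} if
\[V_{i+1}(X)=V_i(X)+h\,\lambda_{i,X}\bigl(F(V_i)(X)-V_i(X)\bigr),\]
where $\gamma(r)\le\lambda_{i,X}\le1-\gamma(r)$ whenever $r=|F(V_i)(X)-V_i(X)|>0$. The iteration \emph{succeeds} if for every $\eps>0$ some $V_i$ is an $\eps$-solution.
\end{definition}

Within these bounds the $\lambda_{i,X}$ are arbitrary. They may depend on the whole network and on the whole past. A \emph{mean} is a continuous $B:U^2\to U$ such that $B(x,y)$ lies strictly between $x$ and $y$ when $x\ne y$. By compactness, each mean has a gauge for which all iterations
\begin{equation}\label{eq:mean}
V_{i+1}(X)=B\bigl(V_i(X),F(V_i)(X)\bigr)
\end{equation}
are damped with step $1$.

Finally, PPAD is the class of search problems for which approximate Brouwer fixed points are complete \cite{papa}. We reduce from the following problem.

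\begin{theorem}[Deligkas, Fearnley, Hollender and Melissourgos {\cite[Theorem 2.1]{pure}}]\label{th:pure}
The following problem, \textsc{Pure-Circuit}, is PPAD-complete. We are given a finite set of nodes, each of which is an output of exactly one gate; cycles are allowed. We must assign $0$, $1$ or $\bot$ to the nodes so that all gates are satisfied. There are two types of gate.
\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
\end{theorem}

\section{Tame and Wild Equation Schemas}\label{sec:main}

Throughout this section $f$ is a t-norm schema or a strict schema. We first locate the range of values in which the difficulty lies.

\begin{definition}
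For a t-norm schema, let $a$ be the largest idempotent not exceeding $\hf$. For a strict schema, let $a=0$. (The two agree when both apply.) The \emph{centre} is $M=[a,1-a]$, and $M^\circ=(a,1-a)$. A t-norm schema is \emph{degenerate} if $T(1-a,1-a)=a$, that is, if $T$ is constant on $M^2$.
\end{definition}

Thus $M=U$ for Archimedean t-norms, whereas minimum has $M=\{\hf\}$ and is degenerate. For closed intervals $J_1,\dots,J_k$, we write $f(w;J_1,\dots,J_k)$ for the image of their product, which is again a closed interval.

\begin{definition}
Let $O\subseteq(0,1)$ be an open interval and $\mu:O\to\mathbb R$ a continuous strictly increasing function. For an interval $J\subseteq U$, let $|J|_\mu$ be the length of $\mu(J\cap O)$. We call $\mu$ a \emph{scale on $O$} if, for all $w\in U$ and $k\ge1$,
\begin{equation}\label{eq:scale}
|f(w;J_1,\dots,J_k)|_\mu\le\max_j|J_j|_\mu
\end{equation}
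whenever each $J_j$ is a closed interval contained in $O$ or a single point of $U$.

The schema $f$ is \emph{tame} if it is degenerate or has a scale on $M^\circ$. Otherwise it is \emph{wild}.
\end{definition}

\subsection{Solving Tame Equations}

\begin{theorem}\label{th:easy}
If $f$ is tame and feasible, then for each fixed $\eps>0$ an $\eps$-solution of any network with rational weights can be found in polynomial time.
\end{theorem}

\begin{proof}
Put $\delta=\eps/3$. We first settle the values outside the centre and then those inside it.

\medskip\noindent\textbf{Stage one.} If $a=0$, take $W\equiv\hf$ and go to stage two. Otherwise $f$ is a t-norm schema. Write $x\sqsubseteq x'$ if $x\in M$, or $x'\le x<a$, or $x'\ge x>1-a$. This is a preorder, and $x\mapsto1-x$ preserves it.

The t-norm preserves it too. Let $x\sqsubseteq x'$; we check that $T(x,y)\sqsubseteq T(x',y)$. This is trivial if $T(x,y)\in M$. If $T(x,y)>1-a$, then $x>1-a$, so $x'\ge x$. If $T(x,y)<a$, then either $x<a$, and so $x'\le x$; or $y<a\le x$, and so $T(x',y)\le y=T(x,y)$ by (N1). Hence $F$ preserves $\sqsubseteq$, taken pointwise.

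Start with $W\equiv\hf$, so that $W\sqsubseteq F(W)$. Define the \emph{gap} of $X$ to be
\[\operatorname{dist}(F(W)(X),M)-\operatorname{dist}(W(X),M).\]
Estimate all gaps to within $\delta/8$. If an estimate exceeds $7\delta/8$, move that $W(X)$ to a point of a fixed rational grid, on the same side of $M$ as its target, increasing its distance from $M$ by between $\delta/4$ and $\delta/2$. The new assignment $W'$ satisfies $W\sqsubseteq W'\sqsubseteq F(W)\sqsubseteq F(W')$, so we can repeat. After $O(|S|/\delta)$ moves the process stops, with all gaps at most $\delta$.

\medskip\noindent\textbf{Stage two.} Freeze the arguments that were moved, and let $S_1$ be the set of the others. Let $V$ agree with $W$ on the frozen arguments and take values in $M$ on $S_1$. Then $V\sqsubseteq W\sqsubseteq V$, so $F(V)(X)=F(W)(X)$ whenever either is outside $M$. For every such $V$, therefore, the frozen equations hold to within $\delta$, and the targets on $S_1$ are within $\delta$ of $M$.

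Suppose first that $f$ is degenerate. An argument with two attackers in $S_1$ has a constant target. So every target on $S_1$ is constant or has the form $T(c,1-V(Y))$ with $c$ constant. By Brouwer's theorem, the equations on $S_1$ have a solution once targets are projected onto $M$. Since the binary operation $T$ is uniformly continuous, rounding this solution to a fixed finite grid in $M$ gives a $2\delta$-solution. Each equation involves at most one other unknown, so each component of the dependency graph has at most one cycle. Dynamic programming over the grid, with $f$ evaluated to within $\delta/2$, now finds a $3\delta$-solution.

Suppose instead that $f$ is not degenerate, and let $\mu$ be a scale on $M^\circ$. Choose a closed interval $M'\subset M^\circ$ with endpoints within $\delta$ of those of $M$. Let $G$ be $F$ followed by projection onto $M'$, regarded in the coordinates $\mu$ as a map of the cube $\mu(M')^{S_1}$ to itself. By (\ref{eq:scale}), $G$ is non-expansive in the maximum norm. The diameter $L=|M'|_\mu$ of the cube does not depend on the network. For $0<\kappa<1$, iterate the contraction
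\[x_{i+1}=(1-\kappa)G(x_i)+\kappa x_0 .\]
Then $\|x_{i+1}-x_i\|\le(1-\kappa)^iL$, and so $\|G(x_i)-x_i\|\le(\kappa+(1-\kappa)^i)L$. As $\mu^{-1}$ is uniformly continuous on $\mu(M')$, suitable $\kappa$ and $i$, depending only on $f$ and $\eps$, give a $3\delta$-solution. An error of $\zeta$ in each step accumulates to at most $\zeta/\kappa$. Hence fixed precision is enough, and $\mu$ can be replaced by a finite table.
\end{proof}

When the scale covers all of $(0,1)$, no special algorithm is needed.

\begin{theorem}\label{th:succeed}
If $f$ has a scale on $(0,1)$, then every damped iteration on every network has a solution among its accumulation points, and so succeeds. If that solution has all its values in $(0,1)$, the iteration converges to it.
\end{theorem}

\begin{proof}
Say that $V$ \emph{precedes} $V'$ if, for each $X$, either $V'(X)=V(X)=F(V)(X)$ or $V'(X)$ lies strictly between $V(X)$ and $F(V)(X)$. If $V_{i_j}\to V'$ and $V_{i_j-1}\to V$, then $V$ precedes $V'$, by the bounds on $\lambda_{i,X}$. So each accumulation point is preceded by an accumulation point.

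Consider the non-empty compact sets of accumulation points in which each member is preceded by a member. Choose such a set $\Omega$ with as many constant coordinates as possible. Let $J_X=[l_X,u_X]$ be the smallest interval containing the values of $X$ on $\Omega$.

Suppose $l_X<u_X$. If the target of $X$ were at most $u_X$ throughout $\Omega$, then any member of $\Omega$ preceding one with value $u_X$ at $X$ would also have that value at $X$. The set $\{V\in\Omega:V(X)=u_X\}$ would then contradict the choice of $\Omega$. So the target of $X$ takes a value above $u_X$ on $\Omega$, and likewise a value below $l_X$. In particular $J_X\subset(0,1)$. This holds for every non-constant coordinate, and one with the largest $|J_X|_\mu$ violates (\ref{eq:scale}). Hence $\Omega$ is a single point $W$. It precedes itself, so it is a solution.

If $W\in(0,1)^S$, then by (\ref{eq:scale}) $F$ maps each small box $\max_X|\mu(V(X))-\mu(W(X))|\le\rho$ into itself. The iteration enters each such box and cannot leave it.
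\end{proof}

\subsection{Building Gates from Wild Equations}

Until Theorem~\ref{th:main} we assume that $f$ is wild. In particular $a<\hf$. We show that $f$ can imitate digital circuits.

A \emph{term} is a variable, or an expression $f(w;P_1,\dots,P_k)$ with $w\in U$, $k\ge0$ and terms $P_j$. It describes a tree of attacks. A term is \emph{even} (\emph{odd}) in a variable if all occurrences of that variable have even (odd) depth. It is then non-decreasing (non-increasing) in that variable. By (F2) every constant is a term, and it is both even and odd.

For a t-norm schema let $b$ be the least idempotent above $a$, so that $b>\hf$, and put $C=M^\circ\cap(1-b,b)$. For a strict schema put $C=(0,1)$. In both cases $C$ is an open interval symmetric about $\hf$.

\begin{lemma}\label{lem:move}
Let $p\in C$ and $q\in M^\circ$. There are an even and an odd term, each a chain of single attacks, that send $p$ to $q$ and are strictly monotone near $p$. If $q\in C$ and $\delta>0$, they can be chosen with all their values on $U$ within $\delta$ of $q$.
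\end{lemma}

\begin{proof}
\textbf{Case 1:} $f$ is strict. We may assume $q+\delta<1$. By uniform continuity and (F2), there is $v\in(0,1)$ with $w-\delta/2<f(w;y)\le w$ for all $w$ and all $y\le v$. For $0<w<1$ the term $f(w;f(v;x))$ is strictly increasing and has values in $(w-\delta/2,w]$. By the intermediate value theorem it sends $p$ to $q$ for some $w\in[q,q+\delta/2]$. For an odd term, apply $f(\hf;x)$ first.

\medskip\noindent\textbf{Case 2:} $f$ is a t-norm schema. The odd term $f(1;x)=1-x$ maps $C$ onto itself, so it suffices to find even terms. We use the \emph{down shifts} $T(c,x)=f(c;f(1;x))$ and the \emph{up shifts} $1-T(c,1-x)=f(1;f(c;x))$, with $c\in[a,b]$. If $q\le p$, the down shift with $\varphi(c)=\varphi(q)-\varphi(p)$ sends $p$ to $q$ and is strictly increasing near $p$, by (N2). If $q\ge p$, an up shift does the same. This proves the first claim.

For the second claim we may now assume $p=q$. Let $t=\sup C=\min\{b,1-a\}$.

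If $t<b$, we begin by confining all values to $[0,t]$. As $f$ is not degenerate, some $p'\in C$ has $T(t,p')>a$. Shift $q$ to $p'$, apply the down shift with $c=t$, and shift the resulting point of $C$ back to $q$. The middle shift has values at most $t=1-a$, and every shift preserves $[0,1-a]$.

Next, whether or not $t<b$, shift $q$ up to some $q'\in(q,t)$, and then down to $q$ using $\varphi(c)=\varphi(q)-\varphi(q')$. All values are now at most $T(c,t)$; when $t=b$ this is because $T(c,b)=c$. As $q'\to t$,
\[\varphi(T(c,t))=\varphi(q)-\varphi(q')+\varphi(t)\longrightarrow\varphi(q).\]
So for each $\delta'>0$ we have an even term $P^+$ that fixes $q$, is strictly increasing near $q$, and stays below $q+\delta'$. The same construction for $1-q$, conjugated by $x\mapsto1-x$, gives such a term $P^-$ that stays above $q-\delta$. Take $P^-\circ P^+$, with $\delta'$ so small that $P^-(q+\delta')<q+\delta$.
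\end{proof}

The next lemma turns the absence of a scale into a finite object. Its proof counts coverings, as in the construction of Haar measure \cite[\S58]{halmos}.

\begin{lemma}\label{lem:amp}
There are an even term $Q$ and points $p<q$ in $C$ with $Q(p)<p$ and $Q(q)>q$.
\end{lemma}

\begin{proof}
Intervals in this proof are closed, and are \emph{proper} if they are not single points. Say that $I$ \emph{reaches} $J$ if $J\subseteq P(I)\cap P'(I)$ for some even term $P$ and some odd term $P'$. This relation is transitive, and every single point is reached. Let $N_I(J)$ be the least number of consecutive intervals, each reached by $I$, into which $J$ can be cut. By Lemma~\ref{lem:move}, a proper $I\subset C$ reaches a neighbourhood of each point of $M^\circ$. For such $I$, compactness makes $N_I(J)$ finite for all $J\subset M^\circ$.

Clearly $N_I$ is monotone under inclusion, and for $x\le y\le z$,
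\begin{equation}\label{eq:add}
N_I[x,z]\le N_I[x,y]+N_I[y,z]\le N_I[x,z]+1 .
\end{equation}
We also have
\begin{equation}\label{eq:count}
N_I\bigl(f(w;J_1,\dots,J_k)\bigr)\le\max_jN_I(J_j).
\end{equation}
To see this, suppose first that $I$ reaches every $J_j$. Choose terms $P_j$ of a common parity with $P_j(I)\supseteq J_j$. The term $f(w;P_1,\dots,P_k)$ has the opposite parity, and its image of $I$ contains $f(w;J_1,\dots,J_k)$. Both parities are available, so $I$ reaches this interval. In general, cut all the $J_j$ into the same number of reached pieces, padding with points, and apply $f$ to corresponding pieces. The images are consecutive intervals that cover $f(w;J_1,\dots,J_k)$.

By induction on terms, (\ref{eq:count}) gives $N_I(P(J))\le N_I(J)$ for every even or odd $P$. Hence
\begin{equation}\label{eq:mult}
N_I(K)\le N_J(K)\,N_I(J).
\end{equation}

Fix a proper $J_0\subset C$, and proper intervals $I_n\subset C$ shrinking to $\hf$. Suppose that $N_{I_n}(J_0)$ is unbounded. Pass to a subsequence on which it tends to infinity, and for $J\subset M^\circ$ put
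\[m(J)=\lim_n N_{I_n}(J)/N_{I_n}(J_0),\]
the limit being taken along a fixed non-principal ultrafilter. By (\ref{eq:mult}), $m(J)\le N_{J_0}(J)<\infty$, and $m(J)\ge1/N_J(J_0)>0$ for proper $J\subset C$. By (\ref{eq:add}), $m[x,y]=\mu(y)-\mu(x)$ for a non-decreasing $\mu:M^\circ\to\mathbb R$.

The function $\mu$ is continuous. Indeed, suppose it had a jump of size $\sigma>0$. Every proper $J\subset C$ reaches a neighbourhood of the jump, so $m(J)\ge\sigma$. Subdividing $J_0$ would give $m(J_0)=\infty$.

Also $C=M^\circ$. Otherwise we have a t-norm schema with $b\in M^\circ$. For $x\in C$, the even term $y\mapsto T(y,y)$ maps $[x,b]$ onto $[T(x,x),b]$. Since $T(x,x)<x$, this image contains $[x',b]$ for some $x'<x$ in $C$. Then $m[x',b]\le m[x,b]$, contradicting $m[x',x]>0$.

So $\mu$ is strictly increasing on $M^\circ$. Applying (\ref{eq:count}) to the closed intervals inside $f(w;J_1,\dots,J_k)\cap M^\circ$ gives (\ref{eq:scale}). Thus $\mu$ is a scale, although $f$ is wild.

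Therefore $N_{I_n}(J_0)\le N$ for some $N$ and all $n$. Divide $J_0$ into $2N$ equal parts. Each $I_n$ reaches one of them, so some part $K$ is reached by infinitely many $I_n$. Take $p<q$ in the interior of $K$. The interval $[p,q]$ reaches a neighbourhood of $\hf$, hence every $I_n$ with $n$ large, hence $K$. An even $Q$ with $Q([p,q])\supseteq K$ is as required.
\end{proof}

The amplification may be very slight. We now sharpen it into a switch whose threshold can be placed anywhere in $C$.

\begin{lemma}\label{lem:switch}
There are $\alpha<\beta$ in $C$ with the following property. For all $\theta\in C$ and $\tau>0$, some even term $P$, with values in $(\alpha-\tau,\beta+\tau)$, satisfies
\[P(x)<\alpha+\tau\ \text{ for }x\le\theta-\tau,\qquad P(x)>\beta-\tau\ \text{ for }x\ge\theta+\tau .\]
Some odd term does the same with the two conclusions exchanged.
\end{lemma}

We call these terms \emph{switches} with threshold $\theta$ and accuracy $\tau$.

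\begin{proof}
Take $Q,p,q$ from Lemma~\ref{lem:amp}. Let $\alpha'$ be the greatest fixed point of $Q$ below $p$, and $c$ the least one above $p$. Then $c<q$, so $c\in C$. The iterates of any $x\in[p,c)$ decrease to $\alpha'$.

Let $\beta'=\inf\{x>c:Q(x)\le x\}$, which may equal $c$. The iterates of any $x>c$ are monotone and have a limit at least $\beta'$. Given $\tau'>0$, choose $e$ with $c<e<\beta'+\tau'$ and $Q(e)\le e$. The iterates of points below $e$ never exceed $e$.

By Lemma~\ref{lem:move} there is an even term $H$, strictly increasing near $\theta$, with $H(\theta)=c$ and values in $(p,e)$. By monotonicity, for large $n$ the term $Q^n\circ H$ is within $\tau'$ of $\alpha'$ on $[0,\theta-\tau]$, and within $\tau'$ of $\beta'$ on $[\theta+\tau,1]$. We may assume both intervals are non-empty, so this also bounds its range. An odd $H$ exchanges the two levels.

Finally, fix an even term $H_0$ with values in $C$ that is strictly increasing near $p$. Put $\alpha=H_0(\alpha')$ and $\beta=H_0(\beta')$. As $\alpha'<p<\beta'$, we have $\alpha<\beta$. For small $\tau'$ the term $H_0\circ Q^n\circ H$ is the required switch.
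\end{proof}

Put $\Delta=(\beta-\alpha)/4$. Call a value \emph{low} if it is at most $\alpha+\Delta$, and \emph{high} if it is at least $\beta-\Delta$.

\begin{lemma}\label{lem:nor}
For each $\tau\in(0,\Delta]$ there is a term $\mathrm{NOR}_\tau(x,y)$, odd in both variables and with values in $(\alpha-\tau,\beta+\tau)$, that is above $\beta-\tau$ if both inputs are low, and below $\alpha+\tau$ if either input is high.
\end{lemma}

\begin{proof}
We first find a weight $v$ such that $x\mapsto f(v;x,x)$ takes on $C$ all values in some non-empty open subinterval of $C$. For a strict schema, $v=\hf$ works, since $f(\hf;1,1)<f(\hf;0,0)=\hf$. For a t-norm schema take $v=1$, and let $t=\sup C$. The values cover $(1-t,T(t,t))$. This interval is non-empty, because either $t=b$, or $t=1-a$ and $f$ is not degenerate.

A monotone function takes all but countably many of its values only once. So there is $q\in C$ such that $f(v;q,q)$ lies in $C$ and is taken only at $q$. Let $H$ be an even term from Lemma~\ref{lem:move} sending $\theta=(\alpha+\beta)/2$ to $q$, with values so close to $q$ that
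\[\psi(x,y)=f(v;H(x),H(y))\]
has all its values in $C$. The function $\psi$ is symmetric and non-increasing, and $\psi(\alpha,\alpha)>\psi(\beta,\beta)$. One of two cases must hold.

\medskip\noindent\textbf{Case 1:} $\psi(\alpha,\alpha)>\psi(\alpha,\beta)$. Let $P$ be an even switch with threshold $\theta$ and small accuracy $\tau'$. If $x$ and $y$ are low, then $\psi(P(x),P(y))\ge\psi(\alpha+\tau',\alpha+\tau')$. If either is high, it is at most $\psi(\alpha-\tau',\beta-\tau')$. For small $\tau'$ the first bound exceeds the second. Follow with a sufficiently accurate even switch whose threshold lies between them.

\medskip\noindent\textbf{Case 2:} $\psi(\alpha,\beta)>\psi(\beta,\beta)$. Take $P$ odd. Two low inputs give at most $\psi(\beta-\tau',\beta-\tau')$, and one high input gives at least $\psi(\alpha+\tau',\beta+\tau')$. Follow with an odd switch.
\end{proof}

By a \emph{gate} we mean a switch, a term $\mathrm{NOR}_\tau$, or a term
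\[L_\tau(x,y,r)=\mathrm{NOR}_\tau(\mathrm{NOR}_\tau(x,y),r).\]
The last has values below $\beta+\tau$ and satisfies:
\begin{itemize}
\item[(G1)] if $r$ is low, and $x$ or $y$ is high, then the output is above $\beta-\tau$;
\item[(G2)] if $r$ is high, or $x$ and $y$ are both low, then the output is below $\alpha+\tau$.
\end{itemize}
Each gate is thus specified by finitely many \emph{rules}, each saying that inputs in a closed box $A$ give an output in an open interval $O$. The alternatives in (G1) and (G2) count as separate rules. Rules survive small changes of the weights, so \emph{the weights of a gate can be taken from any dense subset of $U$}.

To place a gate in a network, create one argument for each occurrence of a subterm other than a variable, and identify the variables with the input arguments. The root is the output. Each occurrence of a variable is the only attacker of its parent, so no attack is needed twice.

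\begin{lemma}\label{lem:gate}
Fix a gate. The following hold in every network that contains it, with $\eps$ and $D$ independent of the network.
\begin{enumerate}
\item For small enough $\eps>0$, every $\eps$-solution obeys the rules of the gate.
\item In a damped iteration, suppose each argument of the gate has a value in the image of a box $A$ under its subterm. Then these values and their targets stay in those images for as long as the inputs stay in $A$.
\item For each gauge $\gamma$ there is an integer $D\ge1$, the \emph{delay}, with the following property. Take a $\gamma$-damped iteration with any step $h$, and say that $V_i$ occurs at time $ih$. If $t\ge D$ and the premise of a rule holds at all times in $[t-D,t)$, then its conclusion holds at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each rule, the image of $A$ is a compact subset of $O$, which leaves a margin. Item 1 follows by uniform continuity and induction on depth.

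A gate is even or odd in each variable. So in a subterm $P=f(w;P_1,\dots,P_k)$ all the $P_j$ are largest at one corner of $A$ and smallest at the opposite corner. Hence
\begin{equation}\label{eq:box}
P(A)=f(w;P_1(A),\dots,P_k(A)).
\end{equation}
Item 2 follows, since each new value lies between the old value and the target.

For item 3, suppose the target of an argument stays in an interval $I$. While its value is more than $\delta$ from $I$, it moves towards $I$ by at least $h\delta\gamma(\delta)$ per step, and it never passes its target. After time $1+1/(\delta\gamma(\delta))$ it is therefore within $\delta$ of $I$, and it stays so. Apply this from the leaves to the root. By (\ref{eq:box}) and uniform continuity, a small enough $\delta$ puts the output within the margin.
\end{proof}

\subsection{No Efficient Algorithm and No Damped Iteration}

\begin{theorem}\label{th:hard}
If $f$ is wild, there are $\eps>0$, a finite set of rational weights and a bound on the number of attackers, such that finding an $\eps$-solution of such networks is PPAD-complete.
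\end{theorem}

\begin{proof}
Take an instance of \textsc{Pure-Circuit}. Replace each NOR gate by $\mathrm{NOR}_\Delta$. Replace each PURIFY gate by two even switches on the same input, with accuracy $\Delta/4$ and thresholds $(\alpha+\beta)/2\pm\Delta/2$. Choose rational weights for these three gates, and take $\eps$ from Lemma~\ref{lem:gate}(1).

Given an $\eps$-solution, read low values as $0$, high values as $1$, and the others as $\bot$. The NOR gates are satisfied. Both switches of a PURIFY gate copy a low or high input. Their transition windows are disjoint, so for any input at least one output is low or high. Hardness follows from Theorem~\ref{th:pure}.

Only finitely many functions occur in the equations. Replacing them by rational piecewise linear approximations to within $\eps/2$ reduces the problem to finding an $\eps/2$-approximate fixed point of an explicit Lipschitz map of the cube, which is in PPAD.
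\end{proof}

Hardness does not rule out an iteration that succeeds slowly. To rule that out we make a wave travel round a ring. An odd cycle of switches is the obvious candidate, but uneven rates could spread its wave front until the whole cycle is undecided. We prevent this with a ring of latches, each of which is read only after it is irrevocably set. The damping itself provides the test, because a value can come very close to the top of its range only after being high for a long time.

\begin{theorem}\label{th:fail}
If $f$ is wild, then for every gauge $\gamma$ there are a network, initial values $V_0$ and $\eps>0$ such that no $\gamma$-damped iteration from $V_0$, with any step $h\in(0,1]$, contains an $\eps$-solution.
\end{theorem}

\begin{proof}
\textbf{The network.} Fix a gate $L_\Delta$ and let $D_1$ be its delay. Put $\chi(e)=e\,\gamma(e/2)$ and
\[\eta=\tfrac13\min\bigl\{4^{-2D_1}\Delta,\ \chi^{4D_1}(\Delta)\bigr\},\]
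where the power of $\chi$ denotes iteration. Now fix a gate $L_\eta$, and an even switch $P$ with threshold $\beta-3\eta/2$ and accuracy $\eta/2$. Thus $P$ is low on $[0,\beta-2\eta]$ and high on $[\beta-\eta,1]$. Let $D\ge D_1$ be a delay for all three gates, and let $\eps$ satisfy Lemma~\ref{lem:gate}(1) for all three. Put $K=5D$.

The network has $4K$ modules, indexed modulo $4K$. Module $j$ consists of three gates, with outputs
\[s_j=L_\Delta(s_j,z_j,r_j),\qquad z_j=L_\eta(s_j,d_{j-1},r_j),\qquad d_j=P(z_j),\]
where $r_j$ is another name for $d_{j+K}$. So $d_{j-1}$ sets module $j$, and $d_{j+K}$ resets it.

\medskip\noindent\textbf{The initial values.} We give the outputs a fictitious past. At all negative real times let $s_j,z_j,d_j$ equal $\beta$ for $-K<j\le0$, and $\alpha$ for $1\le j\le3K$. At time $0$, give each argument of each gate the value of its subterm on these past inputs. There is one exception: in the gate of $z_1$, use $\alpha$ in place of $d_0$.

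The rule that a high $d_{j-1}$ and a low $r_j$ raise $z_j$ will be used only for $\eps$-solutions. All other rules hold in the delayed form of Lemma~\ref{lem:gate}(3) at every time $t$, even when the window extends below $0$. For $t<0$ this is seen by inspection. For $t\ge0$ it follows from Lemma~\ref{lem:gate}(2), because the past inputs then satisfy the premise. The exception does no harm, as none of the other premises for $z_1$ in (G1) and (G2) holds in the past.

\medskip\noindent\textbf{The effect of damping.} We claim:
\begin{itemize}
\item[($*$)] if $z_j$ is not high at a time $t\ge0$, then $z_j\le\beta-2\eta$ throughout $[t,t+2D_1]$.
\end{itemize}
By Lemma~\ref{lem:gate}(2) with $A=U^3$, both $z_j$ and its target are always below $\beta+\eta$. Let $e=\beta+\eta-z_j$, so that $e>\Delta$ at time $t$. If $h\le\hf$, one step leaves at least $(1-h)e\ge4^{-h}e$. If $h>\hf$, there are fewer than $4D_1$ steps to consider, and each leaves at least $\chi(e)$. Indeed, if the target exceeds $z_j$ by less than $e/2$, then at least $e/2$ is left. Otherwise $\lambda\le1-\gamma(e/2)$, and at least $e\,\gamma(e/2)$ is left. The function $\chi$ is non-decreasing and $\chi(e)\le e$. So for every $h$ we have $e\ge3\eta$ on $[t,t+2D_1]$, which is ($*$).

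\medskip\noindent\textbf{The invariant.} Say that \emph{the front is at $n$ at time $p\ge0$} if
\begin{itemize}
\item[(I1)] $s_j,z_j,d_j$ are low on $[p-D,p]$ for $n<j\le n+2K$; and
\item[(I2)] $s_{n-i}$ is high and $r_{n-i}$ is low on $[p-i-D_1,p]$ for $0\le i<K$.
\end{itemize}
The front is at $0$ at time $0$. Suppose it is at $n$ at time $p$. Let $q$ be the first time after $p$ at which $z_{n+1}>\beta-2\eta$, with $q=\infty$ if there is none. By (I1) and ($*$), $q>p+2D_1$.

By the definition of $q$, the output $d_{n+1}$ stays low up to time $q$. Now take $j=n+2,\dots,n+2K$ in turn. Since $d_{j-1}$ is low on $[p-D,q]$, induction on time using (G2) shows that $s_j$ and $z_j$ stay low up to $q$. Hence so does $d_j$. It follows that $r_j$ is low on $[p-D,q]$ for $n-K<j\le n+K$. By (G1) and induction on time, $s_{n-i}$ then keeps itself high up to $q$, for $0\le i<K$.

\emph{No assignment at a time in $[p,q]$ is an $\eps$-solution.} At such a time $s_n$ is high, while $r_n$, $r_{n+1}$ and $d_{n+1}$ are low. In an $\eps$-solution the rules would give successively that $z_n>\beta-\eta$, that $d_n$ is high, that $z_{n+1}>\beta-\eta$, and that $d_{n+1}$ is high. This is a contradiction.

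If $q=\infty$ we are done. Otherwise we show that the front is at $n+1$ at time $q$.

By ($*$), $z_{n+1}$ is high throughout $[q-2D_1,q]$. So by (G1), $s_{n+1}$ is high on $[q-D_1,q]$. This is the case $i=0$ of the new (I2). The cases $i\ge1$ follow from the old (I2), which we extended up to time $q$, because $q\ge p+1$.

For the new (I1), only module $n+2K+1$ remains to be checked. Let $j=n-K+1$. By the extended (I2), $s_j$ is high and $r_j$ is low on $[q-5D,q]$. Hence $z_j>\beta-\eta$ on $[q-4D,q]$, and $d_j$ is high on $[q-3D,q]$. Now $d_j$ resets module $j-K$, which is module $n+2K+1$. By (G2), the outputs $s$ and $z$ of that module are low on $[q-2D,q]$. Its output $d$ is therefore low on $[q-D,q]$.

Each advance of the front takes time at least $1$. So the successive intervals $[p,q]$ cover the whole iteration.
\end{proof}

\begin{remark}
The network and $\eps$ do not depend on $h$, so tuning the step to the network does not help. If $f$ is Lipschitz for each number of attackers, take $\gamma\equiv\hf$ and let $h\to0$. Euler's method converges, so the trajectory of $\dot V=F(V)-V$ from $V_0$ satisfies $\|F(V)-V\|_\infty\ge\eps$ for ever.
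\end{remark}

For Archimedean t-norms the weights can be eliminated.

\begin{proposition}\label{prop:plain}
For the schema of a wild Archimedean t-norm, Theorems~\ref{th:hard} and~\ref{th:fail} hold with plain networks.
\end{proposition}

\begin{proof}
Let $\mathcal K_n$ be the plain network on $n$ arguments with $R=S\times S$. All its arguments have the same target. So it has a unique solution, whose common value $y_n\in(0,1)$ satisfies $y_n=T(1-y_n,\dots,1-y_n)$. By (N2), $y_n\to0$, and hence $0<\varphi(1-y_n)\to0$. Again by (N2), the numbers $w_{n,j}=T(1-y_n,\dots,1-y_n)$, with $j$ entries, are dense in $U$.

Build the gates with these weights. Then replace each weight $w_{n,j}$ by $1$, and add $j$ attackers taken from $j$ fresh copies of $\mathcal K_n$. By compactness, $\eps'$-solutions of $\mathcal K_n$ tend to its solution as $\eps'\to0$. Only finitely many pairs $(n,j)$ are used. So for a fixed small $\eps'$, every $\eps'$-solution of the plain network restricts to an $\eps$-solution of the weighted one. This gives Theorem~\ref{th:hard}. For Theorem~\ref{th:fail}, start each $\mathcal K_n$ at its solution. It never moves, and the other targets are exactly as before.
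\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $f$ be the schema of a continuous t-norm, or a strict schema.
\begin{enumerate}
\item If $f$ is tame and feasible, then $\eps$-solutions can be found in polynomial time for every fixed $\eps>0$. If $f$ is wild, then finding them is PPAD-complete for some fixed $\eps>0$, on networks with finitely many weights and boundedly many attackers.
\item If $f$ is strict or its t-norm is Archimedean, the following are equivalent:
\begin{enumerate}
\item $f$ is tame;
\item every damped iteration succeeds, on every network and from all initial values;
\item for some mean $B$, the iteration (\ref{eq:mean}) succeeds on every network and from all initial values.
\end{enumerate}
\item For Archimedean t-norms, both statements remain true when only plain networks are considered.
\end{enumerate}
\end{theorem}

\begin{proof}
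Item 1 combines Theorems~\ref{th:easy} and~\ref{th:hard}. In item 2 we have $a=0$, so $f$ is not degenerate, and tameness means having a scale on $(0,1)$. Theorem~\ref{th:succeed} gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate. Theorem~\ref{th:fail}, applied to a gauge for $B$, gives (c)$\Rightarrow$(a). Item 3 follows from Proposition~\ref{prop:plain}.
\end{proof}

\section{Discussion and Worked Examples}\label{sec:examples}

When $a=0$ there is a quick test for wildness. If $J\subset(0,1)$ is a closed interval and $f(w;J,\dots,J)$ properly contains $J$, then no $\mu$ satisfies (\ref{eq:scale}).

\begin{example}
Let $T$ be Archimedean with $T(x,y)\ge x+y-1$ everywhere, and suppose $T(x,x)<x/2$ for some $0<x<2/3$. For $J=[x/2,1-x]$ we have
\[f(1;J,J)=[\,T(x,x),\ T(1-x/2,1-x/2)\,]\supsetneq J.\]
So $T$ is wild. This covers product and the \L ukasiewicz t-norm.
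\end{example}

This answers the question about product. Approximately solving $Eq_{\mathrm{inv}}$ on Dung frameworks is PPAD-complete, and no mean gives an iteration schema that always succeeds for it. The weighted product equations are those of the product semantics of \cite{LM}, and of DF-QuAD in the absence of supports.

One might suspect that the accumulation of attacks is to blame. It is not. Consider the Schweizer--Sklar t-norms, written here as
\[T_p(x_1,\dots,x_k)=\Bigl(1+\sum_j(x_j^{-p}-1)\Bigr)^{-1/p},\qquad 0<p<\infty.\]
They are Archimedean. They tend to product as $p\to0$ and to minimum as $p\to\infty$.

\begin{proposition}
The schema of $T_p$ is tame if and only if $p\ge1$.
\end{proposition}

\begin{proof}
Let $p\ge1$ and $\mu(x)=\log(x/(1-x))$. Complementation preserves $\mu$-length. Put $u_j=x_j^{-p}-1$ and $r(u)=(1+u)-(1+u)^{1-1/p}$. We have $\partial T_p/\partial x_j=(T_p/x_j)^{p+1}$. So in the coordinates $\mu$, the $j$-th partial derivative is
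\[\frac{x_j^{-p}(1-x_j)}{T_p^{-p}(1-T_p)}=\frac{r(u_j)}{r(u_1+\dots+u_k)} .\]
The function $r$ is convex with $r(0)=0$, hence superadditive. The derivatives are therefore positive with sum at most $1$. Constant inputs $1$ can be dropped, and a constant input $0$ makes $T_p$ constant. Thus $\mu$ is a scale.

Let $p<1$ and $c_n=(np)^{-1/(1+p)}$. For fixed $t>0$, as $n\to\infty$,
\[n\bigl((1-c_nt)^{-p}-1\bigr)\sim np\,c_nt=c_n^{-p}t .\]
So an argument of weight $1$ with $n$ attackers of value $c_nt$ has a target asymptotic to $c_nt^{-1/p}$. Since $1/p>1$, the interval $J=[c_n/2,2c_n]$ passes the test for large $n$.
\end{proof}

The boundary case $p=1$ is the Hamacher product. On plain networks its equation is
\[V(X)=\Bigl(1+\sum_{Y\in Att(X)}\frac{V(Y)}{1-V(Y)}\Bigr)^{-1}.\]
It is argumentation-friendly in the sense of \cite{GR}, so in each solution the arguments of value $1$ form a complete extension. An argument with $k\ge1$ attackers of value $\hf$ receives $1/(k+1)$, against $\hf$ under minimum and $2^{-k}$ under product. This equation thus respects Dung's semantics and counts attackers, and every damped iteration succeeds for it.

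Semantics that add up their attackers have an equally explicit boundary.

\begin{proposition}
Let $f(w;y_1,\dots,y_k)=w\,g(y_1+\dots+y_k)$, where $g:[0,\infty)\to(0,1]$ is continuous and strictly decreasing with $g(0)=1$. Then $f$ is tame if and only if $s\,g(s)$ is non-decreasing.
\end{proposition}

\begin{proof}
Suppose $s\,g(s)$ is non-decreasing. Increasing each attacker by a factor of at most $c\ge1$ increases the sum, and so decreases $f$, by a factor of at most $c$. Hence $\log$ is a scale.

Otherwise there are $0<s_1<s_2$ with $s_1g(s_1)>s_2g(s_2)$. Choose $c$ with $c\,g(s_1)>s_2$ and $c\,g(s_2)<s_1$. For $n>\max\{c,s_2\}$, the interval $J=[s_1/n,s_2/n]$ passes the test with $n$ attackers and weight $c/n$.
\end{proof}

So the h-categoriser, with $g(s)=1/(1+s)$, is tame. The quadratic energy model, with $g(s)=1/(1+s^2)$, is wild. The Euler-based schema $w(w+e^{-s})/(1+we^{-s})$, where $s$ is the sum of the attackers, is also wild: take $w=0.01$, $1000$ attackers and $J=[0.001,0.003]$. The negative results for these bipolar semantics need no supports.

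Finally, tractability is not the same as being non-expansive in some scale on $(0,1)$.

\begin{example}
Let $T(x,y)=2xy$ on $[0,\hf]^2$, and $T=\min$ elsewhere. For $J=[0.4,0.6]$ we get $f(1;J,J)=[0.32,0.6]$, so there is no scale on $(0,1)$. Yet $\hf$ is idempotent, so the schema is tame, and stage one of Theorem~\ref{th:easy} is all that is needed. These equations amplify, but they preserve $\sqsubseteq$, and so cannot force an undecided input to choose a side as PURIFY requires.
\end{example}

\section{Comparisons with other work}

Gabbay and Rodrigues \cite{GR} prove more about minimum than we do, since they identify the limit of their iteration as a particular complete labelling. Our t-norm schemas are their numerical argumentation networks in the case where one t-norm combines both attacks and weights. T-norms for which $\hf$ is idempotent have also been related to three-valued semantics by Tang \cite{tang}.

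For the product equations, Leite and Martins \cite{LM} proved uniqueness of the solution when weights are small relative to the number of attackers. Amgoud et al.\ \cite{note} showed that uniqueness fails in general. Correia, Cruz and Leite \cite{CCL} found that large instances can be solved in practice. Theorems~\ref{th:hard} and~\ref{th:fail} limit the worst-case guarantees that such methods can have.

Convergence on all graphs is known for the h-categoriser and for broad families around it \cite{ABDV,AD,LOY}. For modular semantics, Mossakowski and Neuhaus \cite{MN} and Potyka \cite{potyka} give conditions under which the update is a contraction, and bipolar networks on which the undamped iteration diverges. Potyka shows that passing to continuous time repairs those examples. Alfano et al.\ \cite{alfano} give sufficient conditions that also use the starting point and the signs of cycles. These are sufficient conditions and individual counterexamples. Theorem~\ref{th:main} gives an exact boundary within our two families, and its negative side covers every wild schema and every damped iteration. One difference should be kept in mind. Those papers normally start from $V_0=w$, whereas we follow \cite{GR} in allowing arbitrary initial values. Theorem~\ref{th:fail} uses this freedom, while Theorem~\ref{th:hard} does not involve a starting point.

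Several of our tools are classical. Stage one of Theorem~\ref{th:easy} is a numerical version of the Kripke--Kleene construction \cite{fitting}, and stage two uses the anchored contraction found in \cite{halpern}. Theorem~\ref{th:succeed} belongs with the known results on relaxed non-expansive iterations \cite{ishikawa,TBT}. The covering ratios in Lemma~\ref{lem:amp} come from the theory of Haar measure. Sharpening a weak threshold by composition goes back to Moore and Shannon \cite{MS}, and the reduction in Theorem~\ref{th:hard} follows the usual pattern for \textsc{Pure-Circuit} \cite{pure} once the gates exist. Hiding a latch until it has resolved is the idea of the metastability filter in asynchronous circuits \cite{seitz}. The work here lies in extracting such components from arbitrary wild equations, and in making them function under adversarial rates.

\section{Conclusions and Future Research}

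For continuous t-norms and strict schemas, one property of the equations separates polynomial time from PPAD-completeness at fixed tolerance, given that the schema can be evaluated. For strict schemas and Archimedean t-norms, it also separates the success of all damped iterations from the failure of every damped schema. Product is on the hard side, and the Hamacher product is a replacement on the easy side under which attacks still accumulate.

Several matters remain open. Our algorithms bound the error in the equations, not the distance to an exact solution, and we claim no general bound on their dependence on $\eps$. We have not determined for which tame non-Archimedean t-norms damped iterations always succeed. Theorem~\ref{th:succeed} does not assert convergence of the whole sequence when the solution it finds has crisp values. Theorem~\ref{th:fail} does not cover iterations that overshoot their targets. Lastly, it would be valuable to extend the classification to monotone schemas outside our two families, and to the non-monotone equations of abstract dialectical frameworks.

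\end{document}
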